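\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\AAFW}{A$^2$FW}
\algnewcommand\INPUT{\item[\textbf{Input:}]}

\title{Paying for the Polytope Once: Convex Minimization over Submodular Base Polytopes with a Strongly Polynomial Number of Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient and conditional gradient methods over a submodular base polytope $B(f)\subseteq\R^n$ consult $f$ in every iteration, so their cost in evaluations of $f$ grows with the accuracy and the conditioning. The adaptive away-step Frank-Wolfe algorithm of Moondra, Mortagy and Gupta lowers this cost by reusing tight sets. Its guarantee is $O(n\kappa(D/\rho)^2\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$ is the condition number of the objective and $D,\rho$ are the diameter and pyramidal width of $B(f)$. We show that the number of evaluations need not depend on $\epsilon$, $\kappa$ or $D/\rho$ at all. Every smooth, strongly convex function on $\R^n$ can be minimized over $B(f)$ to accuracy $\epsilon$ with $O(\sqrt{\kappa}\log(2+LD^2/\epsilon))$ gradient calls and $O(n^6\log^2 n)$ evaluations of $f$ in total. The gradient bound is that of accelerated gradient descent with exact projections. Our main tool needs no smoothness, strong convexity or separability: any convex function can be minimized \emph{exactly} over $B(f)$ with $O(n^5\log n)$ evaluations of $f$ and $O(n^4\log n)$ minimizations over explicit polytopes of size $O(n^2)$.
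\end{abstract}

\section{Introduction}\label{sec:intro}

Discrete and continuous optimization give different kinds of guarantees for the problem
\[
\textbf{(P)}\qquad \min\ h(x)\quad\text{subject to}\quad x\in B(f),
\]
where $f$ is a submodular function on $n$ elements, given by a value oracle. Such problems arise in learning over rankings and spanning trees and in structured regression. Combinatorial algorithms solve (P) exactly with a number of evaluations of $f$ that depends on $n$ alone, provided that $h$ is linear or separable \cite{Edmonds,Fujishige,Groenevelt}. Iterative methods accept general objectives, but each of their steps calls a greedy or projection subroutine. Their use of $f$ therefore inherits every parameter of their convergence rate (Table~\ref{tab:rates}).

Moondra, Mortagy and Gupta \cite{MMG} proposed to carry combinatorial information from one step to the next. Their adaptive away-step Frank-Wolfe algorithm (\AAFW) detects sets that are tight at the minimizer and confines later steps to the corresponding face. For $L$-smooth and $\mu$-strongly convex $h$, they prove that it reaches accuracy $\epsilon$ in
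\begin{equation}\label{eq:mmg}
O\big(n\,\kappa\,(D/\rho)^2\log(1/\epsilon)\big)
\end{equation}
iterations, each with a gradient and a greedy call. None of the last three factors is bounded in terms of $n$. For example, $f(S)=\min\{|S\cap\{1,2\}|,1\}+\tau\min\{|S\cap\{3,4\}|,1\}$ defines a rectangle with $D/\rho\ge1/\tau$, by the facial distance formula of \cite{PR}. This leads to the following question.
\begin{center}
\textit{Can structural information be reused so completely that an entire run of an iterative method\\ evaluates $f$ only $\mathrm{poly}(n)$ times, whatever the objective and the accuracy?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{6.2cm}|l|l|}\hline
\textbf{Algorithm}&\textbf{Gradient calls}&\textbf{Evaluations of $f$}\\\hline\hline
Away-step Frank-Wolfe \cite{LJ}&$O(\kappa(D/\rho)^2\log\frac1\epsilon)$&$O(n\kappa(D/\rho)^2\log\frac1\epsilon)$\\\hline
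\AAFW\ \cite{MMG}&$O(n\kappa(D/\rho)^2\log\frac1\epsilon)$&$O(n^2\kappa(D/\rho)^2\log\frac1\epsilon)$\\\hline
Conditional gradient sliding \cite{LZ}&$O(\sqrt\kappa\log\frac1\epsilon)$&$O(nLD^2/\epsilon)$\\\hline
Accelerated gradient with exact projections \cite{Nesterov,Fujishige,EN}&$O(\sqrt\kappa\log\frac1\epsilon)$&$\widetilde O(n^3\sqrt\kappa\log\frac1\epsilon)$\\\hline
Cutting planes \cite{Vaidya,LSW}&$\widetilde O(n\log\frac1\epsilon)$&$\mathrm{poly}(n)\log\frac1\epsilon$\\\hline\hline
Theorem~\ref{thm:main}&$O(\sqrt\kappa\log\frac1\epsilon)$&$O(n^6\log^2n)$\\\hline
\end{tabular}
\caption{\small Oracle calls needed to solve (P) to accuracy $\epsilon$. A greedy call costs $n$ evaluations. The initial error is omitted inside logarithms, and $\widetilde O$ hides powers of $\log n$.}
\label{tab:rates}
\end{table}

We show that the answer is yes. Our contributions are as follows.
\begin{enumerate}
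\item[(i)] \textit{Structure at a minimizer.} Instead of tight sets, we store sets together with upper bounds on their slack at the minimizer. We show that such a list admits only $O(n^3)$ substantial improvements (Section~\ref{sec:scales}).

\item[(ii)] \textit{Toolkit of explicit models.} We give six tools ({\bf T1--T6}) that replace $B(f)$ by polyhedra with $O(n^2)$ constraints (Section~\ref{sec:tools}).
\begin{enumerate}
\item[(a)] \textsc{Detect} and \textsc{Cone} find a cone that can stand in for $B(f)$ over a computable range of accuracies.
\item[(b)] \textsc{Model} builds a flow polytope that contains the minimizer.
\item[(c)] \textsc{Shrink} and \textsc{Push} minimize $h$ over $O(n\log n)$ parts of this polytope, and \textsc{Mix} combines the answers into a point of $B(f)$. Either this point is optimal, or the worst answer improves the list.
\end{enumerate}

\item[(iii)] \textit{Exact minimization of any convex function.} Given a routine that minimizes $h$ over explicit polytopes, we solve (P) exactly with $O(n^4\log n)$ calls to it and $O(n^5\log n)$ evaluations of $f$. If the routine is inexact, its error is at most doubled (Theorem~\ref{thm:exact}).

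\item[(iv)] \textit{Accelerated rate with a fixed budget of evaluations.} With only first-order access to $h$, we replace \eqref{eq:mmg} by $O(\sqrt\kappa\log(2+LD^2/\epsilon))$ gradient calls and $O(n^6\log^2n)$ evaluations of $f$ (Theorem~\ref{thm:main}).
\end{enumerate}
These are bounds on oracle calls. A gradient step of our method still solves a convex quadratic program of size $O(n^2)$, and it may query $h$ outside $B(f)$.

\paragraph{Related work.}
Linear rates for Frank-Wolfe variants depend on the geometry of the polytope \cite{LJ,PR,Garber26}. Faster local rates hold after a burn-in whose length depends on the instance \cite{DCP,Garber20}. Fully corrective methods terminate finitely on $B(f)$, but the argument counts exponentially many vertex sets \cite{ZGU}. Cutting plane methods \cite{Vaidya,LSW} avoid the pyramidal width and keep a factor $\log(1/\epsilon)$; see also \cite{LogLO} for linear oracles. On the discrete side, strongly polynomial oracle bounds are known for separable objectives \cite{Fujishige,Groenevelt}, for line search \cite{GGJ} (see \cite{GZ} for a weakly polynomial speedup), and for submodular function minimization, which now takes $O(n^2\log n)$ evaluations \cite{EN}. Exact linear programming in the oracle model is treated in \cite{DVZ}. To our knowledge, no bound polynomial in $n$ alone was known for general convex objectives, even smooth and strongly convex ones.

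We use several earlier ideas. The approximation of slacks by a directed cut function is due to Devanur, Dughmi, Schwartz, Sharma and Singh \cite{DDSSS}. Goemans, Gupta and Jaillet \cite{GGJ} used the scarcity of scales among submodular values to analyze the discrete Newton method, and our count of improvements also resembles the crossover events of Vavasis and Ye \cite{VY}. Recording implications as arcs comes from Iwata, Fleischer and Fujishige \cite{IFF}. Tool {\bf T3} is a parametric form of a scan of Bixby, Cunningham and Topkis \cite{BCT}. Tool {\bf T4} combines surrogate constraints \cite{GP} with certificates extracted from a cutting plane run \cite{NOR}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Submodularity and Slacks.}
Let $|E|=n\ge2$ and let $f:2^E\to\R$ be submodular with $f(\emptyset)=0$. We assume neither monotonicity nor integrality. Write $x(S)=\sum_{u\in S}x_u$, let $\chi_S$ and $\chi_u$ be indicator vectors, and let
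\[
B=B(f)=\{x\in\R^E: x(S)\le f(S)\ \forall S\subseteq E,\ x(E)=f(E)\}.
\]
The \emph{greedy vertex} of an ordering of $E$ is the point $b$ with $b(S)=f(S)$ for every prefix $S$. It lies in $B$, and it maximizes $\ip w\cdot$ over $B$ if $w$ is nonincreasing along the ordering \cite{Edmonds}. The \emph{slack} of $S$ at $x$ is $g_x(S)=f(S)-x(S)$. For $x\in B$ it is nonnegative and submodular, so
\begin{equation}\label{eq:uncross}
\max\{g_x(S\cap T),\,g_x(S\cup T)\}\le g_x(S)+g_x(T).
\end{equation}
An \emph{arc} is an ordered pair of distinct elements. The arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$; there are at most $n^2/4$ of each. For $x\in B$, the \emph{exchange capacity}
\[
c_x(u,v)=\min\{g_x(S):u\in S,\ v\notin S\}
\]
is the largest feasible step from $x$ along $\chi_u-\chi_v$. A set is \emph{$\A$-closed} if no arc of the arc set $\A$ leaves it. Let $R_\A(u)$ be the set reachable from $u$ in $\A$, including $u$. A closed set is a union of such sets, so for $b\in B$ inequality \eqref{eq:uncross} gives
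\begin{equation}\label{eq:beta}
g_b(S)\le\beta(b,\A):=\sum_{u\in E}g_b(R_\A(u))\qquad\text{for every $\A$-closed }S.
\end{equation}
Throughout, we fix a minimizer $x^*$ of (P) and write $h^*=h(x^*)$, $g^*=g_{x^*}$ and $c^*=c_{x^*}$.

\paragraph{Objectives and Oracles.}
We work in exact real arithmetic. A polyhedron is \emph{explicit} if it is given as the projection of a system of $O(n^2)$ linear inequalities in $O(n^2)$ variables. Optimizing over it needs no evaluation of $f$. In general $B$ has no such description \cite{Rothvoss}. We consider two settings.

In the \emph{smooth setting}, $h:\R^E\to\R$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm, and $\kappa=L/\mu$. We are given $L$, $\mu$ and an upper bound $D>0$ on the diameter of $B$. A \emph{gradient call} returns $h(x)$ and $\nabla h(x)$.

In the \emph{general setting}, $h:\R^E\to\R\cup\{+\infty\}$ has closed convex sublevel sets and is finite somewhere on $B$. An \emph{$\epsilon$-solver} takes an explicit polytope $P$. It \emph{fails} if $P$ has no point at which $h$ is finite. Otherwise it returns $x\in P$ and the value $h(x)\le\min_Ph+\epsilon$.

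\paragraph{Known Algorithms.}
Submodular function minimization (SFM) can be done deterministically with $O(n^2\log n)$ evaluations and $\mathrm{poly}(n)$ arithmetic operations \cite{EN}. A Euclidean projection onto $B$ reduces to $O(n)$ SFMs \cite{Fujishige,Groenevelt}, so it costs $O(n^3\log n)$ evaluations. We also use Vaidya's method in the following form.

\begin{theorem}[Vaidya \cite{Vaidya}]\label{thm:vaidya}
Let $\Omega\subset\R^k$ be a cube of half-side $R$ and let $0<\nu<R$. There is a deterministic procedure that in round $t$ proposes $p_t\in\Omega$ and receives an arbitrary vector $\zeta_t\ne0$, such that after $O(k\log(2kR/\nu))$ rounds the set $\{p\in\Omega:\ip{\zeta_t}{p-p_t}\le0\ \forall t\}$ contains no ball of radius $\nu$. It uses $\mathrm{poly}(k)$ arithmetic operations per round on average.
\end{theorem}

The next lemma packages standard methods. Its proof is in Appendix~\ref{app:basic}.

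\begin{lemma}[\textsc{Descend}]\label{lem:descend}
In the smooth setting, let $P\ne\emptyset$ be closed and convex, and let $z\in\R^E$ be within distance $r>0$ of the minimizer of $h$ over $P$. Let $\epsilon'>0$ and $\ell=\log(2+Lr^2/\epsilon')$. A procedure $\textsc{Descend}(P,z,r,\epsilon')$ returns $x\in P$ with $h(x)\le\min_Ph+\epsilon'$, using $O(\min\{\sqrt\kappa\,\ell,\ n(\ell+\log n)\})$ gradient calls and projections onto $P$.
\end{lemma}

\section{Properties of Slacks at a Convex Minimizer}\label{sec:scales}

There are $2^n$ slacks at $x^*$, but they occupy few orders of magnitude. This follows from a known cut approximation.

\begin{lemma}[Proof of Theorem 1.1 in \cite{DDSSS}]\label{lem:cut}
For $x\in B$ and $\emptyset\ne S\subsetneq E$,
\[
\max_{a\in\delta^+(S)}c_x(a)\le g_x(S)\le\sum_{a\in\delta^+(S)}c_x(a).
\]
In particular, every positive value of $g^*$ lies in $[c^*(a),n^2c^*(a)]$ for some arc $a$.
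\end{lemma}
\begin{proof}
The first inequality is the definition of $c_x$. If $T_{uv}$ attains $c_x(u,v)$, then $S=\bigcup_{u\in S}\bigcap_{v\notin S}T_{uv}$, and \eqref{eq:uncross} gives the second.
\end{proof}

For $\theta\ge0$, let $\alpha(\theta)$ be the largest value of $g^*$ that does not exceed $\theta$. This function appears only in the analysis.

A \emph{record} is a pair $(T,\sigma)$ with $T\subseteq E$ and $\sigma>0$. It is \emph{valid} if $g^*(T)\le\sigma$. We keep a list of records, called valid if all its members are. The list starts with the records $(\{u\},\sigma_0)$ for $u\in E$, where
\[
\sigma_0=1+\max_{u\in E}\big(f(\{u\})+f(E\setminus\{u\})-f(E)\big).
\]
These are valid because $x^*_u\ge f(E)-f(E\setminus\{u\})$. Records are never removed.

A list determines a vertex of $B$ as follows. Scan the records by nondecreasing bound. Select a record if its set separates two elements that no earlier set separates. This selects sets $T_1,\dots,T_m$ with $m\le n-1$, and the words $(\chi_{T_1}(u),\dots,\chi_{T_m}(u))$ for $u\in E$ are distinct. Name the elements $1,\dots,n$ in decreasing lexicographic order of their words. The greedy vertex $b$ of this ordering is the \emph{anchor}. Write $[j]=\{1,\dots,j\}$, and for $j<n$ and $S\subseteq E$ define
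\begin{gather*}
d_j=\text{the least bound of a record whose set separates $j$ and $j+1$},\\
\partial S=\{j<n: S\text{ separates $j$ and $j+1$}\},\qquad d(S)=\max_{j\in\partial S}d_j,
\end{gather*}
with $d(\emptyset)=d(E)=0$. Since $\chi_S=\chi_S(n)\chi_E+\sum_{j<n}(\chi_S(j)-\chi_S(j+1))\chi_{[j]}$, we have
\begin{equation}\label{eq:parts}
|g_x(S)-g_{x'}(S)|\le\sum_{j\in\partial S}|(x-x')([j])|\qquad\text{whenever }x(E)=x'(E).
\end{equation}
The error of the anchor is controlled by actual slacks at $x^*$, which may be far below the recorded bounds. The proof is in Appendix~\ref{app:basic}.

\begin{lemma}[Accuracy of the anchor]\label{lem:anchor}
If the list is valid, then for all $j<n$ and $S\subseteq E$:
\begin{enumerate}
\item[(a)] $g^*([j])\le n\,\alpha(d_j)$;
\item[(b)] $|g^*(S)-g_b(S)|\le n^2\alpha(d(S))$;
\item[(c)] if $d(S)\le\theta$ and $g_b(S)\le\theta/2$, then $g_b(S)\le2n^2\alpha(\theta)$.
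\end{enumerate}
\end{lemma}

Lowering a bound is not always progress, since the bound of a tight set can be halved forever. We ask in addition that the new bound come near or below an actual slack value.

\begin{definition}[Useful record]
A record $(S,\sigma)$ is \emph{useful} for the current list if it is valid and some $j\in\partial S$ satisfies $\sigma\le\min\{d_j/n,\ n^{23}\alpha(d_j)\}$.
\end{definition}

\begin{theorem}[Useful records are few]\label{thm:count}
Suppose that records are appended to the initial list one at a time, each useful when it is appended. Then fewer than $27n^3$ are appended.
\end{theorem}
\begin{proof}
Let $\Theta$ consist of the integer powers of $n$ that lie in $[c^*(a)/n,\ n^{26}c^*(a))$ for some arc $a$. Then $|\Theta|\le27n(n-1)$. Let $N(\theta)$ be the number of classes into which the recorded sets with bound at most $\theta$ divide $E$. The integer $\Phi=\sum_{\theta\in\Theta}(N(\theta)-1)$ lies in $[0,27n^3)$, and appending a record decreases none of its terms.

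Let $(S,\sigma)$ be useful with index $j$, and put $\alpha_j=\alpha(d_j)$. Then $0<\alpha_j\le d_j$. Let $\theta$ be the largest power of $n$ strictly below $\min\{d_j,n^{24}\alpha_j\}$. We have
\[
\theta\ge\min\{d_j/n,\ n^{23}\alpha_j\}\ge\max\{\sigma,\ \alpha_j/n\}.
\]
By Lemma~\ref{lem:cut}, $c^*(a)\le\alpha_j\le n^2c^*(a)$ for some arc $a$, so $\theta\in\Theta$. Since $\sigma\le\theta<d_j$, the elements $j$ and $j+1$ share a class at level $\theta$ before the record is appended, and not afterwards. Hence $\Phi$ increases.
\end{proof}

\section{Toolkit to Replace the Polytope by Explicit Models}\label{sec:tools}

The first two tools are for the smooth setting, and they remove the dependence on $\epsilon$ and $\rho$. The other four work in the general setting and also remove the dependence on $\kappa$. All proofs for this section are in Appendix~\ref{app:tools}.

\subsection{\textsc{Detect} and \textsc{Cone}}

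A feasible point near $x^*$ reveals every arc along which $x^*$ can move far.

\begin{lemma}[Detecting arcs {\bf(T1)}]\label{lem:detect}
Let $z\in B$ and $\|z-x^*\|\le r$, where $r>0$. With $n$ SFMs we can find an arc set $\textsc{Detect}(z,r)$ that contains every arc with $c^*(a)>3n^2r$ and no arc with $c^*(a)=0$.
\end{lemma}

Given an arc set $\A$, list its strongly connected components so that the union of the first $i$ is closed for every $i$. Let $y$ be the greedy vertex of an ordering that follows this list. The tool $\textsc{Cone}(\A)$ uses $O(n)$ evaluations and returns
\[
K=y+\mathrm{cone}\{\chi_u-\chi_v:(u,v)\in\A\}\qquad\text{and}\qquad\beta=\beta(y,\A).
\]
The number $\beta$ tells us down to what accuracy $K$ can replace $B$. It also guarantees that a new arc becomes detectable soon after that accuracy is reached.

\begin{lemma}[Minimizing over a cone {\bf(T2)}]\label{lem:cone}
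In the smooth setting, suppose that $c^*(a)>0$ for all $a\in\A$, and let $(K,\beta)=\textsc{Cone}(\A)$.
\begin{enumerate}
\item[(a)] The minimizer $x_K$ of $h$ over $K$ satisfies $\|x_K-x^*\|\le4n\kappa\beta$.
\item[(b)] If $\beta>0$, then some arc $a\notin\A$ has $c^*(a)\ge\beta/n^4$.
\end{enumerate}
\end{lemma}

\subsection{\textsc{Model} the Polytope by Flows}

For the rest of this section, fix a list with anchor $b$, and an $(\epsilon/2)$-solver with $\epsilon\ge0$. The list is assumed valid only where we say so.

\begin{lemma}[Capacities at the anchor {\bf(T3)}]\label{lem:model}
With $O(n^2\log n)$ evaluations we can compute numbers $c(a)$ such that $c_b(a)\le c(a)\le n\,c_b(a)$ for every arc $a$.
\end{lemma}

Define the affine map $q:\R^E\to\R^{n-1}$ by $q_j(x)=(b-x)([j])/d_j=g_x([j])/d_j$. The \emph{model} is the explicit polytope
\[
Q=\Big\{x=b+\sum_{(u,v)}\xi_{uv}(\chi_u-\chi_v)\ :\ 0\le\xi\le c,\quad q_j(x)\le n\ \ \forall j<n\Big\}.
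\]
We call $\xi$ a \emph{flow} for $x$. Given $x\in Q$, a flow can be found by one maximum flow computation. By Lemmas~\ref{lem:cut} and~\ref{lem:model}, $g_b(S)\le c(\delta^+(S))\le n^3g_b(S)$. So every $x\in Q$ with flow $\xi$ satisfies
\begin{equation}\label{eq:flow}
g_x(S)\ \ge\ (b-x)(S)\ =\ \xi(\delta^-(S))-\xi(\delta^+(S))\ \ge\ \xi(\delta^-(S))-n^3g_b(S).
\end{equation}
If the list is valid, then $x^*\in Q$. Indeed, $(x^*-b)(E)=0$ and $(x^*-b)(S)\le g_b(S)\le c(\delta^+(S))$ for all $S$, which is Gale's condition for a flow to exist \cite{Gale}. Moreover $q_j(x^*)\le n$ by Lemma~\ref{lem:anchor}(a).

\subsection{\textsc{Shrink} and \textsc{Push}}

A \emph{test} is a call to the solver on an explicit polytope $P\subseteq Q$. We use two kinds of tests. Each comes with a record that is useful if $P$ contains no good point.

The tool \textsc{Shrink} handles sets whose slack at the anchor is not negligible. Put $\eta=n^{-5}$, and run the procedure of Theorem~\ref{thm:vaidya} on $[-1,1]^{n-1}$ with $\nu=n^{-32}/4$. When it proposes $p_t$, set $w_t=\sum_{j<n}(p_{t,j}/d_j)\chi_{[j]}$, find a greedy vertex $b_t$ maximizing $\ip{w_t}\cdot$, and test
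\[
P_t=\{x\in Q:\ip{w_t}{x-b}\le(1-\eta)\ip{w_t}{b_t-b}\}.
\]
If the solver returns $x_t$, reply with $\zeta_t=q(x_t)-(1-\eta)q(b_t)$, stopping early if $\zeta_t=0$. At the end, choose convex weights $\lambda$ that minimize $\|\sum_t\lambda_t\zeta_t\|_1$, and output $x^0=\sum_t\lambda_tx_t$.

To define the record of $P_t$, write $w_t=\gamma_0\chi_E+\sum_i\gamma_i\chi_{U_i}$. Here the $U_i$ are the nonempty proper upper level sets of $w_t$, and their coefficients $\gamma_i$ are positive. If $\sum_i\gamma_ig_b(U_i)=0$, the test has no record. Otherwise let $U$ be a level set with the largest term in this sum. The record is $(U,\ n^{-4}g_b(U))$.

\begin{lemma}[Shrinking toward the anchor {\bf(T4)}]\label{lem:shrink}
\textsc{Shrink} makes $O(n\log n)$ tests.
\begin{enumerate}
\item[(a)] If none fails, then $g_{x^0}(S)\ge n^{-5}g_b(S)-n^{-30}d(S)$ for all $S\subseteq E$.
\item[(b)] If the list is valid, then for each $t$, either $x^*\in P_t$ or $P_t$ has a useful record.
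\end{enumerate}
\end{lemma}

The tool \textsc{Push} handles the remaining sets. For $j<n$, let $\A_j$ consist of all arcs with $c(a)>n^{-23}d_j$, together with $(i,i+1)$ and $(i+1,i)$ for every $i$ with $d_i>d_j$. Write $R_j=R_{\A_j}$ and $\beta_j=\beta(b,\A_j)$. For each $j$ with $\beta_j>0$, and each $(s,s')\in\{(j,j+1),(j+1,j)\}$ with $s'\notin R_j(s)$, \textsc{Push} tests
\[
P_{ss'}=\{x\in Q:(b-x)(S)\ge n^{15}\beta_j\ \text{ for all $\A_j$-closed $S$ with }s\in S,\ s'\notin S\}.
\]
We denote the returned point by $x_{ss'}$. There are fewer than $2n$ such tests.

\begin{lemma}[Pushing away from nearly tight sets {\bf(T5)}]\label{lem:push}
Each $P_{ss'}$ is explicit. With fewer than $n$ further solver calls we can compute a record for $P_{ss'}$ with the following property: if the list is valid, then either the record is useful or $P_{ss'}$ contains a point of value at most $h^*+\epsilon/2$.
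\end{lemma}

\subsection{\textsc{Mix} for Exact Feasibility}

The points returned by the tests may all lie outside $B$. A fixed mixture of them does not, and no membership test is needed to confirm this.

\begin{lemma}[Mixing the answers {\bf(T6)}]\label{lem:mix}
Suppose that no test fails, and that \textsc{Push} makes $k$ tests. Then
\[
\bar x=(1-kn^{-12})\,x^0+n^{-12}\sum_{(s,s')}x_{ss'}
\]
belongs to $B$, whether or not the list is valid.
\end{lemma}

\section{Convex Minimization with a Fixed Budget of Evaluations}\label{sec:alg}

We first combine {\bf T3--T6} in Algorithm~\ref{alg:record}. Since $\bar x$ is a convex combination of the answers to the tests, its value is at most that of the worst answer. So either $\bar x$ is good, or the test with the worst answer contains no good point and yields a useful record. The algorithm need not know which case holds. It appends the record regardless and keeps the best mixture.

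\begin{algorithm}[ht]\small
\caption{Test and Record}\label{alg:record}
\begin{algorithmic}[1]
\INPUT Submodular $f$ and an $(\epsilon/2)$-solver for $h$.
\State Initialize the list with the records $(\{u\},\sigma_0)$, $u\in E$.
\For{$27n^3$ phases}
\State Compute the anchor $b$, the bounds $d_j$ and the model $Q$. \Comment{\textbf{T3}}
\State Run \textsc{Shrink} and \textsc{Push}, stopping at once if a test fails. \Comment{\textbf{T4}, \textbf{T5}}
\If{a test failed}
\State Let $P$ be that test.
\Else
\State Store $\bar x$. Let $P$ be a test whose returned point has the largest value of $h$. \Comment{\textbf{T6}}
\EndIf
\State Compute the record of $P$, if it has one, and append it to the list.
\EndFor
\State \Return a stored point with the least value of $h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact minimization of any convex function]\label{thm:exact}
In the general setting, for every $\epsilon\ge0$, Algorithm~\ref{alg:record} returns $x\in B(f)$ with $h(x)\le h^*+\epsilon$. It makes $O(n^4\log n)$ solver calls and $O(n^5\log n)$ evaluations of $f$. Its other work consists of $O(n^3)$ linear programs over explicit polyhedra and $\mathrm{poly}(n)$ arithmetic operations.
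\end{theorem}
\begin{proof}
All stored points lie in $B$ by Lemma~\ref{lem:mix}. By Theorem~\ref{thm:count}, some phase does not append a useful record. The first such phase starts with a valid list. By Lemmas~\ref{lem:shrink}(b) and~\ref{lem:push}, its chosen test $P$ contains a point of value at most $h^*+\epsilon/2$. Thus the solver did not fail on $P$, and it returned a value of at most $h^*+\epsilon$. By the choice of $P$, no test of this phase failed, and all returned values are at most $h^*+\epsilon$. Sublevel sets are convex, so $h(\bar x)\le h^*+\epsilon$.

A phase makes $O(n\log n)$ solver calls, counting a call on $\{\bar x\}$ to obtain $h(\bar x)$. It uses $O(n^2\log n)$ evaluations for the capacities and the greedy vertices, and $O(n^2)$ for the numbers $\beta_j$. It solves one linear program, for the weights $\lambda$.
\end{proof}

Implementing each solver call by gradient steps multiplies the number of gradient calls by $\mathrm{poly}(n)$. When $\kappa$ is moderate, Algorithm~\ref{alg:cone} avoids this loss. It descends over a cone for as long as Lemma~\ref{lem:cone} permits, and projects onto $B$ only until a new arc can be detected.

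\begin{algorithm}[ht]\small
\caption{Descent over Cones}\label{alg:cone}
\begin{algorithmic}[1]
\INPUT Submodular $f$, a gradient oracle for $h$, and $L,\mu,D,\epsilon>0$.
\State Set $M=25n^7\kappa$, $r_{\min}=\sqrt{\epsilon/L}$, $r=D$, $\A=\emptyset$. Let $z$ be any vertex of $B$.
\Loop
\State $\A\gets\A\cup\textsc{Detect}(z,r)$;\quad $(K,\beta)\gets\textsc{Cone}(\A)$;\quad $r_1\gets\max\{8n\kappa\beta,\,r_{\min}\}$.\label{ln:detect} \Comment{\textbf{T1}, \textbf{T2}}
\State \textbf{if} $r>Mr_1$ \textbf{then} $z\gets\textsc{Descend}(K,z,2r,\mu r_1^2/8)$ and $r\gets r_1$.\label{ln:cone}
\State \textbf{if} $r\le M^2r_{\min}$ \textbf{then} \Return $\textsc{Descend}(B,z,r,\epsilon)$.\label{ln:final}
\State $z\gets\textsc{Descend}(B,z,r,\mu r^2/(2M^4))$ and $r\gets r/M^2$.\label{ln:base}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Few projections suffice]\label{thm:proj}
In the smooth setting, Algorithm~\ref{alg:cone} returns $x\in B(f)$ with $h(x)\le h^*+\epsilon$. It makes $O(\sqrt\kappa\log(2+LD^2/\epsilon))$ gradient calls, $O(n^3\log(n\kappa))$ projections onto $B(f)$, and $O(n^6\log n\log(n\kappa))$ evaluations of $f$ in total.
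\end{theorem}

The proof, in Appendix~\ref{app:proj}, shows that every pass after the first adds an arc, and that the costs of the descents telescope. The two algorithms cover complementary ranges of $\kappa$, which gives our main result.

\begin{theorem}[Accelerated rate with $\mathrm{poly}(n)$ evaluations]\label{thm:main}
Let $f:2^E\to\R$ be submodular with $f(\emptyset)=0$, and let $D>0$ bound the diameter of $B(f)$. Let $h:\R^E\to\R$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Given $L,\mu,D$ and any $\epsilon>0$, a deterministic algorithm finds $x\in B(f)$ with $h(x)\le\min_{B(f)}h+\epsilon$ using
\[
O\Big(\sqrt\kappa\,\log\Big(2+\frac{LD^2}{\epsilon}\Big)\Big)\ \text{ gradient calls}\qquad\text{and}\qquad O(n^6\log^2n)\ \text{ evaluations of }f.
\]
\end{theorem}
\begin{proof}
If $\kappa\le n^{12}$, apply Theorem~\ref{thm:proj}. Otherwise let $\ell=\log(2+LD^2/\epsilon)$, and consider the box
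\[
X=\{x: f(E)-f(E\setminus\{u\})\le x_u\le f(\{u\})\ \ \forall u\in E\}\supseteq B.
\]
Both bounds on each coordinate are attained by greedy vertices, so $X$ has diameter at most $\sqrt nD$. Apply Theorem~\ref{thm:exact} to the function that equals $h$ on $X$ and $+\infty$ elsewhere. To implement the solver on $P$, first decide by linear programming whether $P\cap X$ is empty. If it is not, call $\textsc{Descend}(P\cap X,z,\sqrt nD,\epsilon/2)$ with any $z\in X$. By Lemma~\ref{lem:descend}, this takes $O(n\ell\log n)$ gradient calls. The total is $O(n^5\ell\log^2n)$, which is $O(\sqrt\kappa\,\ell)$ because $\sqrt\kappa>n^6$. The number of evaluations is $O(n^5\log n)$.
\end{proof}

\paragraph{Discussion.}
Compared with \eqref{eq:mmg}, the gradient count loses the factors $n$ and $(D/\rho)^2$, and $\kappa$ becomes $\sqrt\kappa$. The evaluation count loses every parameter other than $n$. There are two costs. First, a step projects onto an explicit polyhedron, which is more work than a greedy call when $f$ is cheap to evaluate. Second, we need $h$ to be smooth and strongly convex outside $B$ as well. The rounding step of \AAFW\ also uses $h$ outside $B$, but the rate \eqref{eq:mmg} does not rely on that step. Our polynomial is also large, so it improves on the evaluation count of cutting plane methods only at high accuracy.

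\paragraph{Implications for Non-separable Projections.}
The decomposition algorithm \cite{Fujishige,Groenevelt} computes exact projections for separable divergences, given a routine for univariate equations. Theorem~\ref{thm:exact} with $\epsilon=0$ is its counterpart for Bregman divergences of arbitrary mirror maps, given a routine for explicit polytopes. The number of evaluations does not depend on the conditioning of the mirror map.

\section{Conclusion}

The part of a submodular base polytope that matters to a convex objective can be learned with $\mathrm{poly}(n)$ evaluations, and this can be done without slowing down accelerated gradient descent. Our results are theoretical, and we have not implemented the algorithms. It remains open whether $\widetilde O(n^2)$ evaluations suffice, as they do for SFM, and whether the same guarantees hold for methods that query $h$ only inside $B(f)$.

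\begin{thebibliography}{99}\small
\bibitem{MMG} J. Moondra, H. Mortagy, and S. Gupta, ``Reusing combinatorial structure: Faster iterative projections over submodular base polytopes,'' in \emph{NeurIPS}, 2021. arXiv:2106.11943.
\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, 1970, pp. 69--87.
\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol. 5, 1980.
\bibitem{Groenevelt} H. Groenevelt, ``Two algorithms for maximizing a separable concave function over a polymatroid feasible region,'' \emph{European J. Oper. Res.}, vol. 54, 1991.
\bibitem{PR} J. Pe\~na and D. Rodr\'iguez, ``Polytope conditioning and linear convergence of the Frank-Wolfe algorithm,'' \emph{Math. Oper. Res.}, vol. 44, 2019.
\bibitem{LJ} S. Lacoste-Julien and M. Jaggi, ``On the global linear convergence of Frank-Wolfe optimization variants,'' in \emph{NeurIPS}, 2015.
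\bibitem{LZ} G. Lan and Y. Zhou, ``Conditional gradient sliding for convex optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{EN} A. Ene and H. L. Nguyen, ``A faster strongly polynomial time algorithm for submodular function minimization,'' arXiv:2610.25403, 2026.
\bibitem{Vaidya} P. M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' \emph{Math. Program.}, vol. 73, 1996.
\bibitem{LSW} Y. T. Lee, A. Sidford, and S. C.-W. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in \emph{FOCS}, 2015.
\bibitem{Garber26} D. Garber, ``Revisiting decomposition-invariant conditional gradient methods for polytopes,'' arXiv:2608.01243, 2026.
\bibitem{DCP} J. Diakonikolas, A. Carderera, and S. Pokutta, ``Locally accelerated conditional gradients,'' in \emph{AISTATS}, 2020.
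\bibitem{Garber20} D. Garber, ``Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity,'' in \emph{NeurIPS}, 2020.
\bibitem{ZGU} S. Zhou, S. Gupta, and M. Udell, ``Limited memory Kelley's method converges for composite convex and submodular objectives,'' in \emph{NeurIPS}, 2018.
\bibitem{LogLO} ``Logarithmic oracle complexity for convex minimization with linear oracles,'' arXiv:2612.41315.
\bibitem{GGJ} M. X. Goemans, S. Gupta, and P. Jaillet, ``Discrete Newton's algorithm for parametric submodular function minimization,'' in \emph{IPCO}, 2017.
\bibitem{GZ} S. Gupta and A. Zhu, ``Faster parametric submodular function minimization by exploiting duality,'' arXiv:2603.08672, 2026.
\bibitem{DVZ} D. Dadush, L. A. V\'egh, and G. Zambelli, ``On finding exact solutions of linear programs in the oracle model,'' in \emph{SODA}, 2022. arXiv:2606.11820.
\bibitem{DDSSS} N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, ``On the approximation of submodular functions,'' arXiv:1304.4948, 2013.
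\bibitem{VY} S. A. Vavasis and Y. Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol. 74, 1996.
\bibitem{IFF} S. Iwata, L. Fleischer, and S. Fujishige, ``A combinatorial strongly polynomial algorithm for minimizing submodular functions,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{BCT} R. E. Bixby, W. H. Cunningham, and D. M. Topkis, ``The partial order of a polymatroid extreme point,'' \emph{Math. Oper. Res.}, vol. 10, 1985.
\bibitem{GP} H. J. Greenberg and W. P. Pierskalla, ``Surrogate mathematical programming,'' \emph{Oper. Res.}, vol. 18, 1970.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{Rothvoss} T. Rothvo\ss, ``Some 0/1 polytopes need exponential size extended formulations,'' \emph{Math. Program.}, vol. 142, 2013.
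\bibitem{Gale} D. Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\end{thebibliography}

\appendix

\section{Missing proofs in Sections \ref{sec:prelims} and \ref{sec:scales}}\label{app:basic}

\subsection{Proof of Lemma \ref{lem:descend}}

Let $x_P$ minimize $h$ over $P$. For $x\in\R^E$, let $x^+$ be the projection of $x-\nabla h(x)/L$ onto $P$, and let $G(x)=L(x-x^+)$. The gradient mapping inequality \cite[Theorem 2.2.7]{Nesterov} gives
\begin{equation}\label{eq:gm}
h(x^+)-h(x_P)\le\ip{G(x)}{x-x_P}-\frac1{2L}\|G(x)\|^2 .
\end{equation}
If $\ip{G(x)}{x-x_P}\le\theta\|G(x)\|$ with $\theta\ge0$, then the right side is at most $L\theta^2/2$. We describe two methods, and use the one with the smaller bound.

The first runs accelerated projected gradient descent from $z^+\in P$, whose error is at most $Lr^2/2$ by \eqref{eq:gm}. By \cite[Theorem 10.42]{Beck}, the error after $k$ steps is at most
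\[
(1-\kappa^{-1/2})^k\Big(h(z^+)-h(x_P)+\frac\mu2\|z^+-x_P\|^2\Big)\le(1-\kappa^{-1/2})^kLr^2 .
\]
So $O(\sqrt\kappa\,\ell)$ steps suffice.

The second applies Theorem~\ref{thm:vaidya} to the cube with center $z$ and half-side $2r$, with $\nu=\min\{r,\sqrt{\epsilon'/L}\}$ and $\zeta_t=G(p_t)$. It returns the best of the points $p_t^+$. If some $G(p_t)=0$, then $p_t^+$ is optimal by \eqref{eq:gm}, and we stop. Otherwise, the ball of radius $\nu$ around $x_P$ lies in the cube, so within $O(n(\ell+\log n))$ rounds some point $p$ of this ball has $\ip{\zeta_t}{p-p_t}>0$. Then $\ip{\zeta_t}{p_t-x_P}\le\ip{\zeta_t}{p-x_P}\le\nu\|\zeta_t\|$, and the error of $p_t^+$ is at most $L\nu^2/2\le\epsilon'$.\qed

\subsection{Proof of Lemma \ref{lem:anchor}}

(a) Let $k$ be the first position at which the words of $j$ and $j+1$ differ, so that $j\in T_k$ and $j+1\notin T_k$. The first record in the scan that separates these two elements is selected. Hence the bound of $T_k$ is $d_j$, and validity gives $g^*(T_i)\le\alpha(d_j)$ for all $i\le k$.

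The prefix $[j]$ consists of the elements whose first $k$ letters are lexicographically at least those of $j$. Thus $[j]=Z_1$, where $Z_k=T_k$ and, for $i<k$,
\[
Z_i=T_i\cap Z_{i+1}\ \text{ if }j\in T_i,\qquad Z_i=T_i\cup Z_{i+1}\ \text{ if }j\notin T_i .
\]
By \eqref{eq:uncross}, $g^*([j])\le\sum_{i\le k}g^*(T_i)\le n\alpha(d_j)$.

(b) We have $(b-x^*)([j])=g^*([j])$. Apply \eqref{eq:parts} and (a), and use that $\alpha$ is nondecreasing.

(c) Suppose that $g_b(S)>2n^2\alpha(\theta)$. Then (b) gives $\frac12g_b(S)<g^*(S)<\frac32g_b(S)\le\theta$. Hence $\alpha(\theta)\ge g^*(S)>\frac12g_b(S)$, a contradiction.\qed

\section{Missing proofs in Section \ref{sec:tools}}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:detect}}

For each $u$, let $S_u$ minimize $g_z(S)+2nr|S|$ over the sets containing $u$. Return all arcs $(u,v)$ with $v\in S_u$. Note that $|g_z(S)-g^*(S)|\le nr$ for all $S$.

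Suppose that $c^*(u,v)=0$, attained by $T$. By \eqref{eq:uncross}, $g_z(S_u\cap T)\le g_z(S_u)+nr$. If $v\in S_u$, then $|S_u\cap T|<|S_u|$, so $S_u\cap T$ has a smaller objective value than $S_u$. Hence $v\notin S_u$.

Comparing $S_u$ with $E$ gives $g_z(S_u)\le2n^2r$. So if $v\notin S_u$, then $c^*(u,v)\le g^*(S_u)\le3n^2r$.\qed

\subsection{Proof of Lemma \ref{lem:cone}}

(a) Let $w=-\nabla h(x^*)$, with upper level sets $\emptyset=U_0\subset U_1\subset\dots\subset U_k=E$. By optimality of $x^*$, the inequality $c^*(u,v)>0$ implies $w_u\le w_v$. So each $U_i$ is $\A$-closed, and $g^*(U_i)=0$ by Lemma~\ref{lem:cut}. Put $\Delta=x^*-y$, so that $\Delta(S)=g_y(S)-g^*(S)$. Then $\Delta(U_i)\ge0$ for all $i$. By \eqref{eq:beta}, $\Delta(S)\le\beta$ for every $\A$-closed $S$.

Let $\A'=\{(u,v)\in\A:w_u=w_v\}$ and $C'=\mathrm{cone}\{\chi_u-\chi_v:(u,v)\in\A'\}$. If $S$ is $\A'$-closed, then each $V_i=U_{i-1}\cup(S\cap U_i)$ is $\A$-closed. Indeed, an arc of $\A$ either belongs to $\A'$ or leads to a strictly higher level of $w$. Therefore
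\[
\Delta(S)=\sum_{i=1}^k\big(\Delta(V_i)-\Delta(U_{i-1})\big)\le n\beta .
\]
The distance from $\Delta$ to $C'$ is the maximum of $\ip p\Delta$ over the vectors $p$ in the polar cone of $C'$ with $\|p\|\le1$. Such a vector has $p_u\le p_v$ for $(u,v)\in\A'$, so its upper level sets are $\A'$-closed. Since $\Delta(E)=0$,
\[
\ip p\Delta=\int_{-1}^1\Delta(\{u:p_u\ge\theta\})\,d\theta\le2n\beta .
\]
Thus some $x'\in y+C'\subseteq K$ has $\|x'-x^*\|\le2n\beta$.

We have $\ip w{x'-y}=0\ge\ip w{x_K-y}$, so $\ip{\nabla h(x^*)}{x_K-x'}\ge0$. Optimality of $x_K$ gives $\ip{\nabla h(x_K)}{x_K-x'}\le0$. Hence
\begin{align*}
\mu\|x_K-x'\|^2&\le\ip{\nabla h(x_K)-\nabla h(x')}{x_K-x'}\\
&\le\ip{\nabla h(x^*)-\nabla h(x')}{x_K-x'}\le L\|x^*-x'\|\,\|x_K-x'\| .
\end{align*}
It follows that $\|x_K-x^*\|\le(1+\kappa)\,2n\beta\le4n\kappa\beta$.

(b) Let $\gamma$ be the largest value of $c^*(a)$ over $a\notin\A$, or $0$ if there is no such arc. By Lemma~\ref{lem:cut}, every $\A$-closed set has slack at most $n^2\gamma$ at $x^*$. Let $W_i$ be the union of the first $i$ components, for $0\le i\le m$. These sets are closed and tight at $y$, so
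\[
\Delta(W_i\setminus W_{i-1})=g^*(W_{i-1})-g^*(W_i)\le g^*(W_{i-1}).
\]
A closed set $S$ is a union of components. Hence $g_y(S)=g^*(S)+\Delta(S)\le g^*(S)+\sum_{i=1}^{m-1}g^*(W_i)\le n^3\gamma$. Summing over the sets $R_\A(u)$ gives $\beta\le n^4\gamma$.\qed

\subsection{Proof of Lemma \ref{lem:model}}

Fix $u$. For a threshold $\theta\ge0$, consider the following scan. Start with $Z=E$. For $v=n,n-1,\dots,1$, skipping $u$, delete $v$ from $Z$ if $g_b(Z\setminus\{v\})-g_b(Z)\le\theta$.

We claim that there are numbers $\theta_v\ge0$ such that $v$ is deleted exactly when $\theta\ge\theta_v$. Suppose that this holds for the elements examined before $v$. Then the set at the moment $v$ is examined is
\[
Z(\theta)=E\setminus\{v'>v: v'\ne u,\ \theta_{v'}\le\theta\},
\]
which shrinks as $\theta$ grows. By submodularity, $\phi(\theta)=g_b(Z(\theta)\setminus\{v\})-g_b(Z(\theta))$ is nonincreasing. It is also a right-continuous step function with at most $n$ pieces, whose breakpoints are known. So $\{\theta\ge0:\phi(\theta)\le\theta\}$ has the form $[\theta_v,\infty)$, which proves the claim. A binary search over the pieces finds $\theta_v$ with $O(\log n)$ evaluations. Set $c(u,v)=n\theta_v$. Over all $u$ and $v$ this takes $O(n^2\log n)$ evaluations.

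The scan with threshold $\theta_v$ ends with a set that contains $u$ and not $v$. Its slack is at most $n\theta_v$, since $g_b(E)=0$. So $c_b(u,v)\le c(u,v)$.

Conversely, let $S$ attain $c_b(u,v)$, and run the scan with $\theta=g_b(S)$. We show by downward induction that every $v'\notin S$ is deleted. When $v'$ is examined, all elements of $Z$ larger than $v'$ lie in $S$. Hence $Z\setminus\{v'\}=Z\cap(S\cup[v'-1])$. Prefixes are tight at $b$, so \eqref{eq:uncross} gives $g_b(Z\setminus\{v'\})\le g_b(Z)+\theta$, and $v'$ is deleted. In particular $\theta_v\le c_b(u,v)$.\qed

\subsection{Proof of Lemma \ref{lem:shrink}}

The number of tests follows from Theorem~\ref{thm:vaidya}.

(a) For every $x$ we have $\ip{w_t}{b-x}=\ip{p_t}{q(x)}$. So $x_t\in P_t$ implies $\ip{p_t}{\zeta_t}\ge0$. Every coordinate of $\zeta_t$ is at most $n$, because $q_j(x_t)\le n$ and $q_j(b_t)\ge0$.

We claim that $\|\sum_t\lambda_t\zeta_t\|_1\le n^{-30}$. This is clear if some $\zeta_t=0$. If the claim is false, the minimax theorem gives $p^\circ\in[-1,1]^{n-1}$ with $\ip{p^\circ}{\zeta_t}<-n^{-30}$ for all $t$. Every $p\in\frac12p^\circ+[0,\frac12n^{-32}]^{n-1}$ then lies in $[-1,1]^{n-1}$ and satisfies
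\[
\ip p{\zeta_t}<-\tfrac12n^{-30}+n^2\cdot\tfrac12n^{-32}=0\le\ip{p_t}{\zeta_t}\qquad\text{for all }t.
\]
This small cube contains a ball of radius $\nu$, contradicting Theorem~\ref{thm:vaidya}.

Let $b'=\eta b+(1-\eta)\sum_t\lambda_tb_t$. Since each $b_t$ lies in $B$, we have $g_{b'}(S)\ge\eta g_b(S)$. Since $q$ is affine and $q(b)=0$, we have $q(x^0)-q(b')=\sum_t\lambda_t\zeta_t$. By \eqref{eq:parts},
\[
|g_{x^0}(S)-g_{b'}(S)|\le\sum_{j\in\partial S}d_j\,|q_j(x^0)-q_j(b')|\le n^{-30}d(S).
\]

(b) Let $\Gamma=\sum_i\gamma_ig_b(U_i)$. The level sets $U_i$ are tight at $b_t$, so $\ip{w_t}{b_t-b}=\Gamma$. Also $\ip{w_t}{x^*-b}=\Gamma-\sum_i\gamma_ig^*(U_i)$. Suppose that $x^*\notin P_t$. As $x^*\in Q$, this means that $\sum_i\gamma_ig^*(U_i)<\eta\Gamma$. So $\Gamma>0$ and the record exists. If $U=U_i$ is its set, then
\[
\gamma_ig^*(U)<\eta\Gamma\le\eta n\gamma_ig_b(U).
\]
Hence $g^*(U)<n^{-4}g_b(U)$, and the record is valid. In particular $g^*(U)\le\frac12g_b(U)$, so Lemma~\ref{lem:anchor}(b) gives $g_b(U)\le2n^2\alpha(d(U))$. Choose $j\in\partial U$ with $d_j=d(U)$. The bound of the record is at most $2n^{-2}\alpha(d_j)\le\alpha(d_j)/n\le d_j/n$, so the record is useful.\qed

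\subsection{Proof of Lemma \ref{lem:push}}

Let $\mathcal D$ be the family of $\A_j$-closed sets that contain $s$ and not $s'$. It contains $R_j(s)$.

\emph{Explicit description.} The minimum of $(b-x)(S)$ over $S\in\mathcal D$ equals
\[
\min\{\ip{b-x}\pi:\ 0\le\pi\le1,\ \pi_s=1,\ \pi_{s'}=0,\ \pi_u\le\pi_v\ \forall(u,v)\in\A_j\},
\]
because every feasible $\pi$ is a convex combination of the indicator vectors of its upper level sets in $\mathcal D$. By linear programming duality, this minimum is at least $n^{15}\beta_j$ exactly when some dual solution has at least that value. This is a system of $O(n^2)$ linear conditions in $x$ and $O(n^2)$ dual variables.

\emph{Size of $\beta_j$.} Every $\A_j$-closed set $S$ has $d(S)\le d_j$ and $g_b(S)\le c(\delta^+(S))\le n^{-21}d_j$. If the list is valid, Lemma~\ref{lem:anchor}(c) also gives $g_b(S)\le2n^2\alpha(d_j)$. Summing over the sets $R_j(u)$, we get, for a valid list,
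\begin{equation}\label{eq:betaj}
n^{19}\beta_j\le\min\{d_j/n,\ n^{23}\alpha(d_j)\}.
\end{equation}

\emph{The record.} Start with $Z=R_j(s)$. While $s'\notin Z$, call the solver on
\[
H_Z=\{x\in Q:(b-x)(Z)\ge n^{18}\beta_j\}.
\]
If it fails, stop and set $Z^\circ=Z$. Otherwise compute a flow $\xi$ for the returned point. By \eqref{eq:flow}, $\xi(\delta^-(Z))\ge n^{18}\beta_j$, so some arc $(u,v)$ entering $Z$ has $\xi_{uv}\ge4n^{16}\beta_j$. Replace $Z$ by $Z\cup R_j(u)$. The set $Z$ grows at each step, so there are between $1$ and $n-1$ calls. If none fails, let $Z^\circ$ be the set whose call returned the largest value of $h$. The record is $(Z^\circ,n^{19}\beta_j)$. In both cases $Z^\circ\in\mathcal D$, so $j\in\partial Z^\circ$.

\emph{Correctness.} Let the list be valid, so that $x^*\in Q$. If $x^*\notin H_{Z^\circ}$, then by \eqref{eq:beta},
\[
g^*(Z^\circ)=g_b(Z^\circ)+(b-x^*)(Z^\circ)<\beta_j+n^{18}\beta_j\le n^{19}\beta_j .
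\]
So the record is valid, and it is useful by \eqref{eq:betaj}.

If $x^*\in H_{Z^\circ}$, then no call failed, and all returned points have value at most $h^*+\epsilon/2$. The same holds for their average $\hat x\in Q$. It remains to show that $\hat x\in P_{ss'}$. Let $S\in\mathcal D$. At the start $Z\subseteq S$, and at the end $Z\not\subseteq S$. Consider the step at which the inclusion is lost, and its arc $(u,v)$. We have $v\in S$. We also have $u\notin S$, since otherwise $R_j(u)\subseteq S$. So this arc enters $S$, and the average of the flows sends at least $4n^{15}\beta_j$ along it. By \eqref{eq:flow} and \eqref{eq:beta},
\[
(b-\hat x)(S)\ge4n^{15}\beta_j-n^3\beta_j\ge n^{15}\beta_j .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:mix}}

Since $k<2n$, we have $kn^{-12}\le\frac12$. So $\bar x$ is a convex combination of points of $Q$, and $\bar x(E)=f(E)$. Let $\emptyset\ne S\subsetneq E$, and choose $j\in\partial S$ with $d_j=d(S)$.

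\medskip\noindent\textbf{Case 1:} $g_b(S)>n^{-24}d_j$. Lemma~\ref{lem:shrink}(a) gives $g_{x^0}(S)\ge(n^{-5}-n^{-6})g_b(S)\ge\frac12n^{-5}g_b(S)$. By \eqref{eq:flow}, each $x_{ss'}$ has slack at least $-n^3g_b(S)$ on $S$. Since $n^3\ge8$,
\[
g_{\bar x}(S)\ge\big(\tfrac14n^{-5}-2n^{-8}\big)g_b(S)\ge0 .
\]

\noindent\textbf{Case 2:} $g_b(S)\le n^{-24}d_j$. Every arc $a$ leaving $S$ has $c(a)\le ng_b(S)\le n^{-23}d_j$, and no $i\in\partial S$ has $d_i>d_j$. So $S$ is $\A_j$-closed. By \eqref{eq:beta} and \eqref{eq:flow}, $(b-x)(S)\ge-n^3\beta_j$ for every $x\in Q$. If $\beta_j=0$, this already gives $g_{\bar x}(S)\ge0$. Otherwise write $\{j,j+1\}=\{s,s'\}$ with $s\in S$ and $s'\notin S$. Since $R_j(s)\subseteq S$, the polytope $P_{ss'}$ was tested. Therefore
\[
g_{\bar x}(S)\ge(b-\bar x)(S)\ge n^{-12}\cdot n^{15}\beta_j-n^3\beta_j=0 .
\]
Neither case uses validity of the list.\qed

\section{Missing proofs in Section \ref{sec:alg}}\label{app:proj}

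\subsection{Proof of Theorem \ref{thm:proj}}

\emph{Correctness.} We maintain three facts: $\|z-x^*\|\le r$ after every line, $z\in B$ at the start of every pass, and $c^*(a)>0$ for all $a\in\A$. They hold initially, and line~\ref{ln:detect} preserves them by Lemma~\ref{lem:detect}.

Suppose that the descent in line~\ref{ln:cone} is executed. Lemma~\ref{lem:cone}(a) gives $\|x_K-x^*\|\le r_1/2$, so $\|z-x_K\|\le2r$, as \textsc{Descend} requires. By strong convexity, its output is within $r_1/2$ of $x_K$, and hence within $r_1$ of $x^*$. Likewise, line~\ref{ln:base} produces a point of $B$ within $r/M^2$ of $x^*$. So line~\ref{ln:final} returns a point of $B$ with error at most $\epsilon$.

\emph{Number of passes.} After line~\ref{ln:cone} we have $r\le Mr_1$. If the algorithm does not stop in line~\ref{ln:final}, then $Mr_1\ge r>M^2r_{\min}$. So $r_1=8n\kappa\beta$ and $\beta>0$. After line~\ref{ln:base}, the new radius satisfies
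\[
3n^2r\le\frac{3n^2r_1}{M}=\frac{24\beta}{25n^4}<\frac\beta{n^4}.
\]
By Lemmas~\ref{lem:cone}(b) and~\ref{lem:detect}, the next pass adds a new arc to $\A$. Hence there are at most $n(n-1)+1$ passes.

\emph{Gradient calls.} Every descent other than the last replaces a radius $r$ by a radius $r'$ with $r_{\min}\le r'\le r/M$. By Lemma~\ref{lem:descend}, it makes
\[
O\big(\sqrt\kappa\log(2+32\kappa r^2/r'^2)\big)=O\big(\sqrt\kappa\log(r/r')\big)
\]
gradient calls, since $r/r'\ge M\ge25\kappa$. If there are any such descents, the terms $\log(r/r')$ sum to at most $\log(D/r_{\min})=\frac12\log(LD^2/\epsilon)$. The last descent has $r\le D$, so it makes $O(\sqrt\kappa\log(2+LD^2/\epsilon))$ calls.

\emph{Evaluations.} A descent over $K$ does not evaluate $f$. Each pass makes one descent over $B$, and its parameters satisfy $Lr^2/\epsilon'\le2\kappa M^4$. By Lemma~\ref{lem:descend}, it makes $O(n\log(n\kappa))$ projections. So there are $O(n^3\log(n\kappa))$ projections onto $B$ in all, each costing $O(n^3\log n)$ evaluations. The calls to \textsc{Detect} and \textsc{Cone} cost $O(n^3\log n)$ evaluations per pass, which is of lower order.\qed

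\end{document}
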